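\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\AR}{\textbf{A-Regret}^j(T)}
\allowdisplaybreaks

\begin{document}
\title{Distributed Online Convex-Concave Optimization Without Cancellation: Absolute Dynamic Regret under Exact and Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic saddle point regret takes an absolute value after summing over time, so errors of opposite sign cancel. This paper studies the \emph{absolute} regret, which counts the error of every round. The losses are Lipschitz, convex-concave, possibly non-smooth and fixed in advance. Their change over time is restricted only through the path-variation $V_T$ of the saddle points. Each agent sees one subgradient per round, at its own decision; the agents share a random seed and relay their subgradients.

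With exact subgradients and $K$ communication steps per round on a fixed undirected network of diameter $\Delta\ge1$, the minimax absolute regret for the average loss is $\min\{T,\lceil\Delta/K\rceil(1+V_T)\}$, up to a factor polynomial in the dimension and $\ln T$. The algorithm attaining it does not need to know $V_T$, but its running time is exponential in the dimension. Every deterministic algorithm has linear worst-case regret.

With stochastic subgradients, the answer depends on the joint law of the noise. If the two partial subgradients have independent noise, a polynomial-time algorithm that is given a bound $V\ge V_T$ attains $\widetilde{\mathcal O}(T^{3/4}+T^{6/7}V^{1/7})$, and the exponent $3/4$ is optimal for $V=0$. If their noise may be correlated, linear regret is unavoidable.
\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, online convex-concave optimization, dynamic regret, minimax rate, randomization.
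\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} online convex-concave optimization (OCCO), a learner chooses a pair of decisions before the loss is revealed and tries to follow its saddle point. Time-varying games, robust tracking and Lagrangian problems have this form. In the distributed version, $n$ agents face at round $t$ the problem
\begin{equation}
\min_{x\in X}\max_{y\in Y} f_t(x,y),\qquad f_t=\sum_{i=1}^n f_{i,t},
\end{equation}
where $X\subset\R^d$ and $Y\subset\R^m$ are convex and compact. Agent $i$ plays $z_{i,t}=(x_{i,t},y_{i,t})$ and observes a subgradient of $f_{i,t}$ there.

Let $z_t^*$ be a saddle point of $f_t$. Given predictive mappings $P_t$, the path-variation is
\begin{equation}
V_T=\sum_{t=1}^{T-1}\|z_{t+1}^*-P_tz_t^*\|.
\end{equation}
Zhang \emph{et al.} \cite{source} proved that distributed mirror descent, tuned with $V_T$, keeps the dynamic saddle point regret
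\begin{equation}\label{signed}
\Big|\E\sum_{t=1}^T\big[f_t(z_{j,t})-f_t(z_t^*)\big]\Big|
\end{equation}
of each agent $j$ within $\mathcal O(\sqrt{T(1+V_T)})$. Multiple consensus steps improve the constant in their bound.

A small value of (\ref{signed}) does not imply that the loss is near the saddle value in any round. If $f_t(x,y)=(-1)^txy$ on $[-1,1]^2$, then always playing $(1,1)$ makes (\ref{signed}) at most $1$, although every round misses the saddle value by $1$. We therefore use the \emph{absolute dynamic saddle point regret}
\begin{equation}\label{abs}
\AR=\E\sum_{t=1}^T\big|f_t(z_{j,t})-f_t(z_t^*)\big|.
\end{equation}
It dominates (\ref{signed}). When it is sublinear, the loss is near the saddle value in all but a vanishing expected fraction of the rounds.

Our objective is to find out when a small $V_T$ alone makes (\ref{abs}) small, and what additional communication steps are worth.

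\begin{table*}[t]
\centering
\caption{Dependence on $T$ and $V_T$ for non-smooth losses. The dimension and the network are fixed, and $V_T=\mathcal O(T)$.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Reference & Metric & Subgradients & Upper bound & Lower bound\\ \midrule
\cite{source} & (\ref{signed}) & Stochastic & $\mathcal O(\sqrt{T(1+V_T)})$ & \\
Theorems \ref{t1}, \ref{t3} & (\ref{abs}) & Exact & $\widetilde{\mathcal O}(1+V_T)$ & $\Omega(1+V_T)$\\
Theorem \ref{t3} & (\ref{abs}) & Exact, deterministic algorithm & $\mathcal O(T)$ & $\Omega(T)$\\
Theorems \ref{t2}, \ref{t3} & (\ref{abs}) & Stochastic, independent in $x$ and $y$ & $\widetilde{\mathcal O}(T^{3/4}+T^{6/7}V_T^{1/7})$ & $\Omega(T^{3/4}(1+V_T)^{1/4})$\\
Theorem \ref{t3} & (\ref{abs}) & Stochastic, correlated in $x$ and $y$ & $\mathcal O(T)$ & $\Omega(T)$\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Literature Review}
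Regrets with the absolute value outside the sum are studied in \cite{cardoso,roy,zzlz} for centralized problems and in \cite{tac,source} for networks. Their weakness as a measure of performance is discussed in \cite{meng,vyas}.

The usual remedy is the cumulative duality gap, which dominates (\ref{abs}). The gap bounds for zero-sum games with gradient feedback in \cite{zzlz,anag} require the payoffs themselves to vary slowly. In periodic bilinear games with a common equilibrium, the optimistic gradient method can diverge, while the extragradient method converges \cite{feng}. The latter uses two gradients of each loss. Here the losses are non-smooth, may change completely in every round, and are queried once.

Without a maximizing variable there is no cancellation. For that case, Yang \emph{et al.} \cite{yang} obtained $\mathcal O(1+V_T)$ regret for smooth losses whose gradients vanish at the minimizers. Cutting-plane methods have bounded regret against a fixed target \cite{gollapudi,gupta}, and a moving target on a line is treated in \cite{price}. For a saddle problem, such methods control the sum of the two players' linearized regrets. This sum is identically zero in the example above, so a further idea is needed.

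We borrow several techniques. The weighting scheme of Algorithm 1 combines algorithmic chaining \cite{chain}, sleeping experts \cite{sleep} and dynamical models \cite{hall}, with a bonus in the spirit of \cite{feelgood}. Sampling near the center of a posterior \cite{bel} and making statistical cuts \cite{agarwal} come from bandit convex optimization. Interleaving copies to absorb a delay is from \cite{wo}, and hiding the losses at distant agents is as in \cite{wan}.

\subsection{Contributions}
Table \ref{tab} summarizes the results.

1) For exact subgradients, we determine the minimax value of (\ref{abs}) on every fixed connected undirected network and for all norms, up to a factor polynomial in the dimension and $\ln T$. In fixed dimension this strengthens the metric of \cite{source} and improves the rate to $\widetilde{\mathcal O}(1+V_T)$. The algorithm is not computationally efficient. Its analysis rests on a Gaussian inequality for convex-concave functions (Lemma \ref{korn}).

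2) For two independent stochastic oracles, as in \cite{source}, we give a polynomial-time algorithm. Its absolute regret is sublinear whenever a sublinear bound on $V_T$ is known. Its exponent is optimal for $V_T=0$; for moving saddle points a gap remains.

3) We prove that neither randomization nor the independence of the two oracles can be dropped. We also prove that the stochastic $\sqrt T$ rate of \cite{source} is impossible for (\ref{abs}).

\subsection{Notations}
Let $Z=X\times Y$, $N=d+m$ and $T\ge2$. The spaces $\R^d,\R^m$ carry arbitrary norms $\|\cdot\|$ with duals $\|\cdot\|_*$, and $\|(x,y)\|=\max\{\|x\|,\|y\|\}$. The Euclidean norm is $|\cdot|$, the coordinate vectors are $e_k$, and $a_\pm=\max\{\pm a,0\}$. For $A\in\R^{N\times N}$, the blocks $A_x$ and $A_y$ consist of its first $d$ and last $m$ rows. The letters $C,c$ denote positive absolute constants that may change from line to line.

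\section{Preliminaries}
\subsection{Network and Basic Assumptions}
In each round the agents play, observe their subgradients, and then perform $K$ communication steps with their neighbors. They share a random seed. Messages are unrestricted, and our algorithms use them to relay subgradients.

\begin{assumption}\label{a1}
There is a known integer $\tau\ge1$ such that the subgradients observed in round $t$ reach all agents before round $t+\tau$.
\end{assumption}

On a fixed graph of diameter $\Delta$ we may take
\begin{equation}\label{tau}
\tau=\max\{1,\lceil\Delta/K\rceil\}.
\end{equation}
On the time-varying graphs of \cite{source}, whose union over each successive window of $Q$ rounds is strongly connected, $\tau=nQ$ suffices, because every window informs a new agent.

\begin{assumption}\label{a2}
The sets $X,Y$ have diameter at most $D$. The losses $f_{i,t}$ are convex-concave on $Z$ and fixed in advance. So are measurable selections $g_{i,t}^x\in\partial_xf_{i,t}$ and $g_{i,t}^y\in\partial_y(-f_{i,t})$, whose dual norms are at most $L$ on $Z$. The known mappings $P_t(x,y)=(P_t^xx,P_t^yy)$ are affine, nonexpansive and map $Z$ into $Z$.
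\end{assumption}

\begin{assumption}\label{a3}
Agent $i$ observes $g^x_{i,t}(z_{i,t})+\varepsilon^x_{i,t}$ and $g^y_{i,t}(z_{i,t})+\varepsilon^y_{i,t}$. Given the past and the current decisions, the pairs $(\varepsilon^x_{i,t},\varepsilon^y_{i,t})$ are independent across agents and have mean zero, and $\E\|\varepsilon^x_{i,t}\|_*^2,\E\|\varepsilon^y_{i,t}\|_*^2\le\sigma^2$.
\end{assumption}

Exact subgradients correspond to $\sigma=0$. The next assumption formalizes the two independent oracles of \cite{source}. It is used only where stated.

\begin{assumption}\label{a4}
Under the same conditioning, $\varepsilon^x_{i,t}$ and $\varepsilon^y_{i,t}$ are independent, and $\sigma\le2L$.
\end{assumption}

Passing to affine hulls, we take $X$ and $Y$ to have nonempty interiors, with $d,m\ge1$. In the algorithms and their analysis we rescale so that $L=D=1$ and work with $\bar f_t=f_t/n$. All agents play the same point $z_t$. The average $g_t$ of their subgradients is then a subgradient pair of $\bar f_t$ at $z_t$, and $\tilde g_t$ denotes the average of their observations.

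\subsection{Basic Inequalities}
For a decision $z=(x,y)$, a pair $g=(g^x,g^y)$ and a candidate saddle point $u=(u^x,u^y)\in Z$, put
\begin{equation}\label{pq}
\begin{aligned}
p(u)&=\ip{g^x}{x-u^x}, & q(u)&=\ip{g^y}{y-u^y},\\
b(u)&=|p(u)|+|q(u)|, & v(u)&=(p(u)+q(u))_-.
\end{aligned}
\end{equation}
If $g$ is a subgradient pair of $f$ at $z$ and $z^*$ is a saddle point, then
\begin{equation}\label{sand}
-q(z^*)\le f(z)-f(z^*)\le p(z^*).
\end{equation}
Indeed, $f(z)-f(z^*)\le f(x,y)-f(x^*,y)\le p(z^*)$, and the other side is symmetric. Thus $b(z^*)$ bounds the error of the round and $v(z^*)=0$. A positive value of $v(u)$ refutes the candidate $u$.

We use four standard facts.

(F1) \cite{john} For every seminorm $\mathcal N$ on $\R^N$ there is $A\in\R^{N\times N}$ with $|A^\top h|\le\mathcal N(h)\le\sqrt N|A^\top h|$ for all $h$.

(F2) \cite{pisier} If $G:\R^N\to\R^N$ is smooth with bounded derivative and $\xi,\xi'$ are independent standard Gaussian vectors, then $\E|G(\xi)-\E G(\xi)|\le\frac\pi2\E|\nabla G(\xi)\xi'|$.

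(F3) \cite[Sec.~3.3]{gls} If $|h|=1$, the set $\{w:|w|\le2N,\ \ip hw\le1\}$ lies in an explicit ellipsoid whose volume is at most $e^{-1/(20N)}$ times that of $\{|w|\le2N\}$.

(F4) \cite{freedman} A sum of martingale differences bounded by $a$, with total conditional variance at most $a^2$, exceeds $Ca\ln(1/\delta)$ in absolute value with probability at most $\delta$, for $\delta\le1/2$.

\section{Distributed Randomized Saddle Point Tracking Algorithm}
\subsection{Algorithm Design}
The algorithm keeps a distribution $\mu_t$ over candidate saddle points and has three ingredients. We describe it first for $\tau=1$.

1) \emph{Decision.} Let $\mu$ be a distribution on $Z$ with mean $\bar z$. Since $\E_\mu\ip h{u-\bar z}_+=\frac12\E_\mu|\ip h{u-\bar z}|$ is a seminorm in $h$, (F1) gives $A$ with
\begin{equation}\label{frame}
|A^\top h|\le\E_\mu\ip h{u-\bar z}_+\le\sqrt N|A^\top h|.
\end{equation}
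Put $R=\sqrt N+4\sqrt{\ln(NT)}$ and $\epsilon=1/(4R)$. Draw \emph{independent} standard Gaussian vectors $\xi,\zeta\in\R^N$ and play
\begin{equation}\label{probe}
z=\bar z+\epsilon(A_x\xi,\,A_y\zeta)
\end{equation}
if $|\xi|,|\zeta|\le R$. Otherwise play $\bar z$. Comparing support functions in (\ref{frame}) gives $\bar z+Aw\in Z$ for $|w|\le1$. Since $Z$ is a product, $z\in Z$.

2) \emph{Gain.} Scale each block of $\tilde g_t$ down to dual norm $1$ if it is longer. Define $\hat b_t,\hat v_t$ by (\ref{pq}) from $z_t$ and this pair. The gain is
\begin{equation}\label{gain}
G_t(u)=\hat b_t(u)-4\kappa\hat v_t(u),
\end{equation}
where $\kappa=C_1NR$ and $C_1\ge1$ is the constant of Lemma \ref{explore}. It favors candidates that are not refuted and would imply a large error. It is $\Lambda$-Lipschitz with $\Lambda=10\kappa$.

3) \emph{Weights.} Let $J=\lceil\log_2T\rceil$, $\delta_k=2^{-k}$ and $\theta_k=8J\Lambda\delta_k$. Candidates are stored in a tree with levels $0,\dots,J$. Every node has a position in $Z$, and every node except the root has a weight. Let $\pi_t(\cdot|\nu)$ be the normalized weights of the children of $\nu$. The gain of a leaf is $G_t$ at its position. The gain of a node $\nu$ of level $k<J$ is
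\begin{equation}\label{soft}
G_t(\nu)=\theta_k\ln\sum_{\nu'}\pi_t(\nu'|\nu)e^{G_t(\nu')/\theta_k}.
\end{equation}

\smallskip
\noindent\textbf{Algorithm 1} (run by every agent). Start with a root at any point of $Z$. In round $t$:
\begin{enumerate}
\item For $k=0,\dots,J-1$ in turn, give every node of level $k$ new children of weight $1$. Place them at a maximal $\delta_k/4$-separated set of the points of $Z$ within distance $\delta_k$ of the node. By a volume comparison there are at most $9^N$ of them.
\item Let $\mu_t$ be the law of the leaf position reached from the root by following $\pi_t$. Play (\ref{probe}) for $\mu_t$.
\item Relay the subgradients and form (\ref{gain}) and (\ref{soft}).
\item Multiply the weight of each child $\nu'$ of a level-$k$ node $\nu$ by $e^{(G_t(\nu')-G_t(\nu))/\theta_k}$.
\item Apply $P_t$ to all positions.
\end{enumerate}
For $\tau>1$, run one copy on each residue class of rounds modulo $\tau$, with the mappings $P_{t+\tau-1}\cdots P_t$.

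\subsection{Main Convergence Results}
Three lemmas are needed; their proofs are in the Appendix. The first says that the two partial gradients of a convex-concave function cannot cancel each other throughout a Gaussian neighborhood unless both are small.

\begin{lemma}\label{korn}
Let $\varphi:\R^N\times\R^N\to\R$ be Lipschitz and convex-concave, and let $\xi,\zeta$ be independent standard Gaussian vectors. Put $\alpha=\nabla_\xi\varphi(\xi,\zeta)$, $\beta=-\nabla_\zeta\varphi(\xi,\zeta)$ and $s=\ip\alpha\xi+\ip\beta\zeta$. Then
\begin{align*}
(i)\ \ &\E s=\E\ip{\alpha+\beta}{\xi+\zeta},\\
(ii)\ \ &\E(|\alpha|+|\beta|)\le C\sqrt N\,\big(\E|s|+\E|\alpha+\beta|\big).
\end{align*}
\end{lemma}

It follows that the error predicted by the candidates is paid for by refuting them.

\begin{lemma}\label{explore}
There is an absolute constant $C_1$ with the following property. Let $\mu$ be a distribution on $Z$, and let $f$ be convex-concave with subgradient selections of dual norm at most $1$. Draw $z$ by (\ref{probe}), and define $b,v$ from the subgradients at $z$. Then
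\[
\E\,\E_\mu b(u)\le\kappa\,\big(\E\,\E_\mu v(u)+1/T\big).
\]
\end{lemma}

The third lemma is a tracking bound with no $\sqrt T$ term.

\begin{lemma}\label{tree}
Run the weighting scheme for at most $T$ rounds with arbitrary $\Lambda$-Lipschitz gains. There are distributions $\mu_t^+$ with $\frac12\mu_t\le\mu_t^+\le2\mu_t$ such that every sequence $u_t\in Z$ of path-variation $V$ satisfies
\[
\sum_tG_t(u_t)\le\sum_t\E_{\mu_t^+}G_t+C\Lambda N(\ln T)^3(1+V).
\]
\end{lemma}

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold. For every agent $j$, Algorithm 1 satisfies
\begin{multline*}
\AR\le CN^{5/2}(\ln T)^{7/2}\\ \times\big[nL\tau(D+V_T)+\sqrt n\,\sigma DT\big].
\end{multline*}
\end{theorem}

\noindent{\em Proof:} Consider one of the $\tau$ copies. By nonexpansiveness and the triangle inequality, the saddle points of its rounds have path-variation at most $V_T$.

Define $b_t,v_t$ from the exact pair $g_t$. Rescaling at most doubles the error of each block of $\tilde g_t$. Hence $|\hat b_t-b_t|$ and $|\hat v_t-v_t|$ are bounded on $Z$ by
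\[
\eta_t=2\|\tilde g_t^x-g_t^x\|_*+2\|\tilde g_t^y-g_t^y\|_*.
\]
Comparing the dual norms with Euclidean norms by (F1), and using independence across agents, gives $\E\eta_t\le4\sigma\sqrt{N/n}$.

By (\ref{sand}),
\begin{equation}\label{low}
G_t(z_t^*)\ge|\bar f_t(z_t)-\bar f_t(z_t^*)|-5\kappa\eta_t.
\end{equation}
Since $\hat b_t,\hat v_t\ge0$ and $\frac12\mu_t\le\mu_t^+\le2\mu_t$,
\[
\E_{\mu_t^+}G_t\le2\E_{\mu_t}b_t-2\kappa\E_{\mu_t}v_t+4\kappa\eta_t.
\]
The Gaussian vectors of round $t$ are independent of $\mu_t$. Applying Lemma \ref{explore} conditionally on the past yields
\begin{equation}\label{up}
\E\,\E_{\mu_t^+}G_t\le2\kappa/T+4\kappa\E\eta_t.
\end{equation}

Insert (\ref{low}) and (\ref{up}) into Lemma \ref{tree} with $u_t=z_t^*$, and add over the copies. The absolute regret for $\bar f_t$ is at most
\[
C\kappa\big[\tau N(\ln T)^3(1+V_T)+\sigma T\sqrt{N/n}\big].
\]
Finally, $\kappa\le CN^{3/2}\sqrt{\ln T}$. Multiplying by $n$ and undoing the rescaling proves the claim. \hfill$\square$

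\begin{corollary}\label{c1}
Fix a connected undirected graph, sets $X,Y$ of diameter $D$, identity mappings, $V\ge0$ and $\sigma\le L$. Let $\tau$ be given by (\ref{tau}). Over instances with $V_T\le V$ that satisfy Assumptions \ref{a2} and \ref{a3}, the minimax value of $\max_j\AR$ lies between $c\mathcal R$ and $CN^{5/2}(\ln T)^{7/2}\mathcal R$, where
\[
\mathcal R=nL\min\{DT,\tau(D+V)\}+\sqrt n\,\sigma DT.
\]
\end{corollary}

\noindent{\em Proof:} Combine Theorem \ref{t1}, the bound $nLDT$ implied by (\ref{sand}), and parts (i) and (ii) of Theorem \ref{t3}. \hfill$\square$

\begin{remark}
Up to the factor in Corollary \ref{c1}, the optimal regret with exact subgradients falls in proportion to $1/K$ once it is below the trivial bound, and stops improving at $K=\Delta$. Algorithm 1 needs neither $V_T$ nor $\sigma$. Its tree may have on the order of $(9^NT)^J$ nodes, so it establishes what is achievable and is not meant for implementation.
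\end{remark}

\section{Independent Stochastic Oracles}
Under Assumption \ref{a4}, the product of the two observed partial subgradients is unbiased. We use this to remove the linear noise term of Theorem \ref{t1}.

Divide time into \emph{periods} of $\ell$ rounds, where $2\le\ell\le T$. In a period that starts at $t_0$, let $\Pi_t=P_{t-1}\cdots P_{t_0}$, with $\Pi_{t_0}$ the identity. The algorithm keeps an ellipsoid
\[
\mathcal E=\{\bar z+Aw:|w|\le2N\}
\]
of candidates for $z_{t_0}^*$. We identify a candidate with its coordinate $w$, and call $w=\pm e_k$ the \emph{test points}. A \emph{cut} applies (F3) to a half-space that excludes a test point. Whenever a test point is outside $Z$, we cut with a half-space containing $Z$. Doing so from a ball around $Z$ gives an initial ellipsoid $\mathcal E_0\supseteq Z$ whose test points are in $Z$.

In this section $\epsilon=1/(4N)$, and $\xi,\zeta$ are independent and uniform on $[-1,1]^N$. The decision is
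\begin{equation}\label{probe2}
z_t=\Pi_t\big(\bar z+\epsilon(A_x\xi,A_y\zeta)\big)\in Z.
\end{equation}
Let $A'$ be the linear part of $w\mapsto\Pi_t(\bar z+Aw)$. Put $\alpha=A_x'^\top g_t^x$, $\beta=A_y'^\top g_t^y$, $s_1=\ip\alpha\xi$ and $s_2=\ip\beta\zeta$. Since the test points are feasible, $|\alpha_k|,|\beta_k|\le1$. For the candidate $\Pi_t(\bar z+Aw)$, the quantities in (\ref{pq}) are
\[
p(w)=\ip\alpha{\epsilon\xi-w},\qquad q(w)=\ip\beta{\epsilon\zeta-w}.
\]
Write $r=p+q$. For $1\le k\le N$ and $\omega\in\{-1,0,1\}$, define the affine \emph{tests}
\begin{align*}
S_{k,\omega}(w)&=r(w)+\omega\big[\xi_kp(w)-\tfrac\epsilon2(1-\xi_k^2)\alpha_k\big],\\
U_{k,\omega}(w)&=-(1+\omega\zeta_k)\,s_1\,q(w).
\end{align*}
We also use their mirror images, obtained by exchanging $(\xi,\alpha,p)$ with $(\zeta,\beta,q)$.

The \emph{observed} value of a test uses $\tilde g_t$ in place of $g_t$. It is set to zero if
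\[
\Xi_t:=(1+\|\tilde g_t^x\|_*)(1+\|\tilde g_t^y\|_*)>\sqrt\ell.
\]
With a large absolute constant $C_2$, put
\[
H=C_2N^{5/2}\ln(N\ell),\qquad\eta=H\sqrt\ell,
\]
and let $M=20N^2\ln(2N^{3/2}\ell)$.

\smallskip
\noindent\textbf{Algorithm 2} (run by every agent). Start each period from $\mathcal E_0$ and repeat the following \emph{epoch}.
\begin{enumerate}
\item Play (\ref{probe2}) in each round and relay the subgradients. Add up each observed test over the epoch.
\item End the epoch when, at some test point, an $S$-sum is below $-\eta$ or a $U$-sum is below $-H\eta$. Discard the rounds whose feedback is still in transit.
\item Cut with the half-space on which that sum is at least its threshold. Then make cuts until the test points are feasible.
\end{enumerate}
If that half-space is empty, or the period would need more than $M$ cuts, play a fixed point of $Z$ for the rest of the period.

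\smallskip
Given a separation oracle for $Z$, a round takes a number of oracle calls and arithmetic operations polynomial in $n$, $N$ and $\ln\ell$.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a4} hold. For every agent $j$, Algorithm 2 satisfies
\begin{multline*}
\AR\le nL\,\ell^{3/2}V_T\\+C\big(N\ln(2\ell)\big)^C\,nLDT\big(\ell^{-1/4}+\tau/\ell\big).
\end{multline*}
\end{theorem}

\noindent{\em Proof:} Let $\phi=\bar f_t(z_t)-\bar f_t(z_t^*)\in[-1,1]$. At most $V_T\sqrt\ell$ periods have path-variation above $\ell^{-1/2}$. They account for the first term. Fix any other period, and put
\[
Z'=z_{t_0}^*+(Z-z_{t_0}^*)/\ell,\qquad\delta=2/\sqrt\ell.
\]
By (\ref{sand}), every candidate $w$ in $Z'$ satisfies
\begin{equation}\label{slack}
p(w)-\phi\ge-\delta,\qquad q(w)+\phi\ge-\delta.
\end{equation}
In Steps 1--4, $\E$ is conditional on the past, and $[F]$ denotes the sum of $\E F$ over the retained rounds of an epoch.

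\emph{Step 1: concentration.} By Assumption \ref{a4}, the observed tests are unbiased before truncation, and $\E\Xi_t^2\le C$. At $0$ and at the test points they are bounded by $CN\Xi_t$. Truncation therefore adds a bias of at most $CN/\sqrt\ell$ per round.

Apply (F4) with $a=CN\sqrt\ell$ at these $2N+1$ points, for all tests and all time intervals in the period. An affine function bounded by $\lambda$ at these points is bounded by $5N^{3/2}\lambda$ on $\mathcal E$. Hence, with probability at least $1-1/\ell$, every observed sum is within $\eta/4$ of the corresponding $[\,\cdot\,]$ throughout $\mathcal E$. Assume this event.

No threshold is crossed before the last retained round of an epoch, and that round changes $[\,\cdot\,]$ by at most $CN$ at a test point. So all tests satisfy
\begin{equation}\label{pass}
[S(\pm e_k)]\ge-2\eta,\qquad[U(\pm e_k)]\ge-2H\eta.
\end{equation}
We will use the following observation: an affine function that is at least $-\lambda$ at all test points and at most $\lambda$ at $0$ has slopes at most $2\lambda$ in absolute value, so it is at most $5N^{3/2}\lambda$ on $\mathcal E$.

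\emph{Step 2: consequences of (\ref{pass}).} We have
\[
S_{k,1}(e_k)+S_{k,-1}(-e_k)=2\epsilon(s_1+s_2)-2\xi_k\alpha_k.
\]
These expressions and their mirror images, summed over $k$, give $-(s_1+s_2)$. Thus $[s_1+s_2]\le8N\eta$ and $[r(0)]\le2\eta$. Since $\alpha_k$ is nondecreasing in $\xi_k$, we have $\E(s_1|\zeta)\ge0$, and likewise $\E(s_2|\xi)\ge0$. As $r=S_{k,0}$, the observation gives
\begin{equation}\label{first}
[s_1]\le8N\eta,\qquad[r(w)]\le10N^{3/2}\eta\ \text{ on }\mathcal E.
\end{equation}
Similarly, $\sum_k(U_{k,1}(e_k)+U_{k,-1}(-e_k))=\frac32s_1s_2$. Hence $[U_{k,0}(0)]=-\epsilon[s_1s_2]\le2H\eta$, and
\begin{equation}\label{second}
[-s_1q(w)]\le10N^{3/2}H\eta\ \text{ on }\mathcal E.
\end{equation}

\emph{Step 3: the set $Z'$ survives.} Suppose $Z'\subseteq\mathcal E$, and let $w$ be a candidate in $Z'$. Integration by parts gives
\begin{equation}\label{parts}
\E\,\xi_kF=\tfrac12\E\,(1-\xi_k^2)\,\partial_{\xi_k}F,
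\end{equation}
where the derivative may be a measure. Since $\partial_{\xi_k}\phi=\epsilon\alpha_k$, (\ref{slack}) implies
\[
\E S_{k,\omega}(w)=\E\big((1+\omega\xi_k)(p-\phi)+q+\phi\big)\ge-3\delta.
\]
The observed $S$-sums at $w$ are therefore at least $-6\sqrt\ell-\eta/4\ge-\eta$.

Next put $\Gamma=\sum_k(1-\xi_k^2)\alpha_k^2$. Because $1+\phi\ge0$ and $\alpha_k$ is nondecreasing in $\xi_k$, we have $\partial_{\xi_k}(\alpha_k(1+\phi))\ge\epsilon\alpha_k^2$. By (\ref{parts}),
\[
\E\big(s_1(1+\phi)\,\big|\,\zeta\big)\ge\tfrac\epsilon2\E(\Gamma|\zeta).
\]
Moreover $|s_1|\le N$, and $|q+\phi|\le r+3\delta$ by (\ref{slack}). Writing $-s_1q=s_1(1+\phi)-s_1-s_1(q+\phi)$, we obtain
\begin{equation}\label{key}
\E(-s_1q|\zeta)\ge\tfrac\epsilon2\E(\Gamma|\zeta)-\E(s_1|\zeta)-N\E(r+3\delta|\zeta).
\end{equation}
All three conditional expectations on the right are nonnegative. Multiplying by $1+\omega\zeta_k\in[0,2]$ and using (\ref{first}) gives $[U_{k,\omega}(w)]\ge-40N^{5/2}\eta$. So the observed $U$-sums at $w$ are at least $-H\eta$. The mirror tests are treated in the same way, with $-\phi$ in place of $\phi$.

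By induction, no cut removes a point of $Z'$. Since the test points of $\mathcal E_0$ are in $Z$, we have $\mathrm{vol}\,\mathcal E_0\le(2N^{3/2}\ell)^N\mathrm{vol}\,Z'$. By (F3), the period needs at most $M$ cuts.

\emph{Step 4: regret of an epoch.} Inequalities (\ref{first}), (\ref{second}) and (\ref{key}) give $[\Gamma]\le CN^{5/2}H^2\sqrt\ell$. Separate the event $|\xi_k|>1-1/\ell$, and apply the Cauchy--Schwarz inequality on its complement. This yields
\[
\Big[\sum_k|\alpha_k|\Big]\le N+\sqrt{N\ell\ln(2\ell)\,[\Gamma]}.
\]
The mirror bound holds for $\beta$. By (\ref{slack}),
\[
|\phi|\le\delta+(2N+1)\sum_k(|\alpha_k|+|\beta_k|).
\]
Hence $[\,|\phi|\,]\le C(N\ln(2\ell))^C\ell^{3/4}$.

A period has at most $M+1$ epochs, and each discards fewer than $\tau$ rounds. Failure of the event in Step 1 costs at most $1$ in expectation. Adding over at most $2T/\ell$ periods and undoing the rescaling completes the proof. \hfill$\square$

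\begin{corollary}\label{c2}
Under the conditions of Theorem \ref{t2}, fix $n,N,\tau,L,D$ and suppose that $V_T\le V\le DT$ with $V$ known. Take $\ell=\lceil(DT/V)^{4/7}\rceil$, clipped to $[2,T]$. Then
\[
\AR=\widetilde{\mathcal O}\big(T^{3/4}+T^{6/7}V^{1/7}\big).
\]
Moreover, $\AR=o(T)$ whenever $V=o(T)$.
\end{corollary}

\noindent{\em Proof:} Substitute $\ell$ into Theorem \ref{t2}. If $V=o(T)$, then $\ell\to\infty$ and $\ell^{3/2}V=o(T)$, and the logarithms in the theorem depend only on $\ell$. \hfill$\square$

\section{Lower Bounds}
The following bounds apply to every algorithm in which an agent's decisions and messages depend only on its observed subgradients, the messages it has received, and the random seed. This includes both algorithms of \cite{source}.

\begin{theorem}\label{t3}
Take the setting of Corollary \ref{c1}. For every algorithm and each item below, there are an instance satisfying Assumptions \ref{a2} and \ref{a3} with $V_T\le V$, and an agent $j$, such that $\AR$ is at least:
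\begin{enumerate}
\item[(i)] $c\,nL\min\{DT,\tau(D+V)\}$, with exact subgradients;
\item[(ii)] $c\sqrt n\,\sigma DT$, with $V_T=0$;
\item[(iii)] $c\,n^{1/4}\sigma DT^{3/4}\min\{T,1+V/D\}^{1/4}$, with Assumption \ref{a4} satisfied;
\item[(iv)] $LDT/2$, with exact subgradients and $V_T=0$, if the algorithm is deterministic.
\end{enumerate}
\end{theorem}

\noindent{\em Proof:} Choose a segment of length $D$ in $X$. Let $\chi$ be an affine function whose gradient has dual norm $1$ and which equals $\pm D/2$ at the endpoints. Then $|\chi|\le D/2$ on $X$. Define $\psi$ on $Y$ in the same way. All saddle points below are taken on these segments. For (i)--(iii) it suffices to bound the expected regret on a random instance.

(i) Let $\ell=\max\{1,\lceil\Delta/(2K)\rceil\}\ge\tau/2$. Every agent is at distance at least $\Delta/2$ from one of the two ends of a diameter of the graph. So one end $j$ has at least $n/2$ agents at that distance or more. Give those agents the loss $L|\chi(x)-\chi_t^*|$, and give the others zero.

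In each block of $\ell$ rounds, draw $\chi_t^*=\pm a$ with a fresh uniform sign. The sign cannot affect the decisions of $j$ within the block, so each round costs at least $nLa/2$. The choice $a=\min\{D/2,V\ell/(2T)\}$ gives $V_T\le V$ and regret at least $\frac14nL\min\{DT,\ell V\}$. Using one sign for all rounds, with $a=D/2$, gives $V_T=0$ and regret at least $\frac14nLD\min\{T,\ell\}$. The larger of the two bounds proves (i).

(ii) Draw $(\chi^*,\psi^*)$ uniformly from $\{\pm D/2\}^2$, and draw independent uniform signs $\omega_{i,t}$. For $\gamma\le1/2$, let
\[
f_{i,t}(x,y)=\omega_{i,t}\frac{\gamma\sigma}D(\chi(x)-\chi^*)(\psi(y)-\psi^*).
\]
The point with $\chi=\chi^*$ and $\psi=\psi^*$ is a saddle point of value zero. The subgradient pair has the form $\sigma(a_1\nabla\chi,a_2\nabla\psi)$ with $|a_1|,|a_2|\le\gamma$. The oracle returns $\sigma(o_1\nabla\chi,o_2\nabla\psi)$, where $(o_1,o_2)\in\{\pm1\}^2$ has probability
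\begin{equation}\label{mask}
\tfrac14(1+o_1a_1+o_2a_2).
\end{equation}
This satisfies Assumption \ref{a3}.

Averaged over $\omega_{i,t}$, the law (\ref{mask}) is uniform. The decisions are therefore independent of $(\chi^*,\psi^*)$, and
\begin{equation}\label{prod}
\E\,|\chi(x_{j,t})-\chi^*|\,|\psi(y_{j,t})-\psi^*|=D^2/4.
\end{equation}
The current signs are independent of this product, and $\E|\sum_i\omega_{i,t}|\ge c\sqrt n$. Taking $\gamma=1/2$ proves (ii).

(iii) Replace (\ref{mask}) by $\frac14(1+o_1a_1)(1+o_2a_2)$, which satisfies Assumption \ref{a4}. Redraw $(\chi^*,\psi^*)$ every $\ell=\lceil T/(1+\lfloor V/D\rfloor)\rceil$ rounds, so that $V_T\le V$.

Averaged over $\omega_{i,t}$, an answer has law $\frac14(1+o_1o_2a_1a_2)$. Its Kullback--Leibler divergence from the uniform law is at most $\gamma^4$. Take $\gamma=(n\ell)^{-1/4}/3$, and condition on the seed, the earlier blocks and the hidden pair. By the chain rule and Pinsker's inequality, the answers in a block are within total variation $1/8$ of uniform answers. The product in (\ref{prod}) is at most $D^2$, so its mean is still at least $D^2/8$. The regret is at least $c\sqrt n\,\gamma\sigma DT$, which proves (iii).

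(iv) Give zero losses to all agents except $j$. When $j$ plays $(x_t,y_t)$, choose $\omega_t=\pm1$ with $\omega_t(\chi(x_t)-\psi(y_t))\ge0$, and answer $L\omega_t(\nabla\chi,-\nabla\psi)$. This determines all the decisions in advance.

For either $a\in\{\pm D/2\}$, put $F(x)=\omega_t(\chi(x)-a)$ and $G(y)=-\omega_t(\psi(y)-a)$, and define
\[
f_t(x,y)=L\max_{\lambda\in[0,1]}\min_{\rho\in[0,1]}\big[\lambda F(x)-\rho G(y)+\lambda\rho\,G(y_t)\big].
\]
The maximum and minimum commute, so $f_t$ is convex-concave. It is also $L$-Lipschitz in each variable. The choices $\rho=0$ and $\lambda=0$ show that $\chi=\psi=a$ gives a saddle point of value zero. Since $F(x_t)+G(y_t)\ge0$, the choices $\lambda=1$ and $\rho=1$ give
\begin{align*}
f_t(x,y_t)&\ge LF(x),\\
f_t(x_t,y)&\le L\big(F(x_t)+G(y_t)-G(y)\big).
\end{align*}
Hence $f_t(x_t,y_t)=LF(x_t)$, and the answer is a valid subgradient pair for both values of $a$. The regret is $L\sum_t|\chi(x_t)-a|$, whose average over the two values is $LDT/2$. \hfill$\square$

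\begin{remark}
The instance in (iii) satisfies the stochastic gradient assumption of \cite{source}. For a fixed saddle point and independent oracles, the optimal exponent of $T$ in (\ref{abs}) is therefore exactly $3/4$. No algorithm can extend the $\sqrt T$ bound for (\ref{signed}) to (\ref{abs}).
\end{remark}

\section{Conclusions}
Slowly moving saddle points allow a network to track the saddle value without cancellation, even for non-smooth losses that otherwise change arbitrarily. With exact subgradients, we have found the minimax dependence on the horizon, the path-variation and the number of communication steps, up to logarithms in fixed dimension, and have shown that randomization is necessary. With stochastic subgradients, tracking is possible for independent oracles and impossible for general correlated ones. Three questions remain open: the sharp dependence on the dimension, a polynomial-time version of Theorem \ref{t1}, and the optimal exponent of $V_T/T$ for independent oracles, which lies between $1/7$ and $1/4$.

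\appendices
\section{Proofs of Lemmas}
\subsection{Proof of Lemma \ref{korn}}
Mollification preserves convex-concavity, and the gradients converge boundedly almost everywhere. So we may assume that $\varphi$ is smooth with bounded second derivatives. Gaussian integration by parts gives
\[
\E\ip\alpha\zeta=\sum_k\E\,\partial_{\xi_k}\partial_{\zeta_k}\varphi=-\E\ip\beta\x,
\]
which proves (i).

Let $\alpha_1=\E(\alpha|\zeta)$ and $\beta_1=\E(\beta|\xi)$. The matrix $\nabla_\xi\alpha$ is positive semidefinite, so its Frobenius norm is at most its trace. By (F2) and integration by parts,
\[
\E|\alpha-\alpha_1|\le\tfrac\pi2\E\,\mathrm{tr}\,\nabla_\xi\alpha=\tfrac\pi2\E\ip\alpha\xi.
\]
The same argument applies to $\beta$. Therefore
\[
E_1:=\E|\alpha-\alpha_1|+\E|\beta-\beta_1|\le\tfrac\pi2\E s,
\]
and $E_2:=\E|\alpha_1+\beta_1|\le E_1+\E|\alpha+\beta|$.

Put $\alpha_0=\E\alpha$ and $\beta_0=\E\beta$. Since $\alpha_1$ and $\beta_1$ are independent, Jensen's inequality bounds each of $\E|\alpha_1+\beta_0|$, $\E|\alpha_0+\beta_1|$ and $|\alpha_0+\beta_0|$ by $E_2$. With $E_0=\E|s|+\E|\alpha+\beta|$, it follows that
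\[
\E\big(|\alpha-\alpha_0|+|\beta-\beta_0|\big)\le E_1+4E_2\le8E_0.
\]

It remains to bound $\varrho=(|\alpha_0|^2+|\beta_0|^2)^{1/2}$. By Markov's inequality, each of
\begin{gather*}
|s|\le5E_0,\qquad|\xi|^2+|\zeta|^2\le10N,\\
|\alpha-\alpha_0|+|\beta-\beta_0|\le40E_0
\end{gather*}
fails with probability at most $1/5$. The Gaussian variable $\ip{\alpha_0}\xi+\ip{\beta_0}\zeta$ has absolute value at least $\varrho/2$ with probability above $3/5$. At a point where all four events occur,
\[
\varrho/2\le5E_0+40\sqrt{10N}\,E_0.
\]
This proves (ii). \hfill$\square$

\subsection{Proof of Lemma \ref{explore}}
Let $\Omega=\{|\xi|,|\zeta|\le R\}$. On $\Omega$ define
\[
\varphi(\xi,\zeta)=\epsilon^{-1}f\big(\bar z+\epsilon(A_x\xi,A_y\zeta)\big).
\]
Since $\|Aw\|\le|w|$, this function is $1$-Lipschitz in each variable. Extend it to the whole space by
\[
\min_{|\xi'|\le R}\max_{|\zeta'|\le R}\big[\varphi(\xi',\zeta')+|\xi-\xi'|-|\zeta-\zeta'|\big].
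\]
By the minimax theorem the extension is convex-concave, and it is still $1$-Lipschitz in each variable.

Use the notation of Lemma \ref{korn}. Almost everywhere on $\Omega$,
\[
\alpha=A_x^\top g^x,\qquad\beta=A_y^\top g^y,\qquad\epsilon s=\ip g{z-\bar z}.
\]
Gaussian concentration gives $\mathbb P(\Omega^c)\le2(NT)^{-8}$. Since $|\alpha|,|\beta|\le1$, the event $\Omega^c$ contributes at most $C/T$ to each expectation below.

Write $\bar v=\E_\mu v$. On $\Omega$ we have $v(u)=(\ip g{u-\bar z}-\epsilon s)_+$. By (\ref{frame}) and Jensen's inequality, respectively,
\begin{equation}\label{two}
\bar v\ge|\alpha+\beta|-\epsilon s_+,\qquad\bar v\ge\epsilon s_-.
\end{equation}
Lemma \ref{korn}(i), with $|\xi+\zeta|\le2R$ on $\Omega$, gives
\[
\epsilon\E s\le\tfrac12\E|\alpha+\beta|+C/T.
\]
Adding the inequalities in (\ref{two}) and taking expectations, we get
\[
\E|\alpha+\beta|\le4\E\bar v+C/T.
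\]
Since $|s|=s+2s_-$, also $\epsilon\E|s|\le4\E\bar v+C/T$. Lemma \ref{korn}(ii) now yields
\[
\E(|\alpha|+|\beta|)\le C\sqrt NR\,(\E\bar v+1/T).
\]

Finally, apply (\ref{frame}) with $h=(g^x,0)$ and with $h=(0,g^y)$. On $\Omega$ this gives $\E_\mu b\le(2\sqrt N+\frac14)(|\alpha|+|\beta|)$, and the lemma follows. \hfill$\square$

\subsection{Proof of Lemma \ref{tree}}
By nonexpansiveness, the leaves below a level-$k$ node $\nu$ stay within $2\delta_k$ of it. The gains of $\nu$ and of its descendants therefore lie in an interval of length $4\Lambda\delta_k$. Each factor in Step 4 of Algorithm 1 is thus in $[e^{-1/(2J)},e^{1/(2J)}]$. By (\ref{soft}), that step preserves the total weight of the children of $\nu$.

Let $\pi_t^+$ be the normalized weights after Step 4, and let $\mu_t^+$ be the resulting leaf law before Step 5. Multiplying along a path gives $\frac12\mu_t\le\mu_t^+\le2\mu_t$. Moreover,
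\[
\sum_{\nu'}\pi_t^+(\nu'|\nu)G_t(\nu')-G_t(\nu)=\theta_k\,\mathrm{KL}(\pi_t^+\|\pi_t)\ge0.
\]
By induction over the levels,
\begin{equation}\label{root}
G_t(\mathrm{root})\le\E_{\mu_t^+}G_t.
\end{equation}

We now follow $u_t$ with a root-to-leaf path $\nu_{0,t},\dots,\nu_{J,t}$ such that $\nu_{k,t}$ is within $\delta_k$ of $u_t$. The root always qualifies. In each round, find the first level at which the previous path fails this condition; in the first round take level $1$. From that level down, replace the nodes by newborn ones. The new node of level $k$ can be chosen within $\delta_k/2$ of $u_t$, because its parent is within $2\delta_k$ of $u_t$.

A failure at level $k$ thus requires path-variation above $\delta_k/2$ since the birth of the current node. Hence the number of nodes used at level $k$ is at most
\[
1+\sum_{k'\le k}2V/\delta_{k'}\le1+4V/\delta_k.
\]

Each such node is used on an interval that starts at its birth, when its weight is $1$. Its weight never exceeds $9^NT$, the largest possible total weight of a family. So, over that interval,
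\[
\sum_t\big[G_t(\nu_{k,t})-G_t(\nu_{k-1,t})\big]\le\theta_{k-1}\ln(9^NT).
\]
Adding over the nodes and levels gives
\[
\sum_t\big[G_t(\nu_{J,t})-G_t(\mathrm{root})\big]\le16J\Lambda(1+4JV)\ln(9^NT).
\]
Finally, $G_t(u_t)\le G_t(\nu_{J,t})+\Lambda/T$. Together with (\ref{root}), this proves the lemma. \hfill$\square$

\end{document}
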